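# A SHORT PROOF OF CONSISTENCY FOR CROSS-VALIDATED DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

Chow, Geman and Wu showed that a kernel estimator smoothed by likelihood cross-validation converges almost surely, in $L_1$, to any bounded density with compact support. We give a short, self-contained proof of their theorem. Oversmoothing is excluded by one use of the arithmetic-geometric mean inequality. A convolution identity then reduces all the selected estimators, simultaneously, to a single estimator with a nonrandom window. The density need not be bounded. The same tools give the companion theorem for histograms.

## 1. The consistency problem

Let $x_1,x_2,\dots$ be independent observations from a density $f$ on the line. Let $K$ be a second density, and write $K_\lambda(x)=\lambda K(\lambda x)$. The kernel estimator with window width $1/\lambda$ is

$$f_{\lambda,n}(x)=\frac1n\sum_{i=1}^nK_\lambda(x-x_i).\tag{1.1}$$

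When $\lambda$ depends only on $n$, consistency comes from the conditions $\lambda\to\infty$ and $\lambda/n\to0$. When $\lambda$ is computed from the sample, with no prior restriction on its range, there are two further tasks. One must show that the selected value obeys these conditions, and that they still suffice although $\lambda$ is random. This note carries out both tasks for likelihood cross-validation, using textbook facts only.

## 2. Cross-validation and earlier proofs

Habbema, Hermans and van den Broek (1974) and Duin (1976) proposed to choose $\lambda$ by maximizing the leave-one-out likelihood $L_\lambda$, defined in Section 4. The rule can fail when $f$ has unbounded support (Schuster and Gregory, 1981). Chow, Geman and Wu (1983), cited below as CGW, proved it consistent for bounded $f$ with compact support. Devroye and Györfi (1985, Chapter 6) reworked and generalized that theorem. Broniatowski, Deheuvels and Devroye (1989) showed that, under mild regularity conditions, strong consistency is equivalent to strong stability of the sample extremes. General results on data-dependent smoothing are in Devroye and Penrod (1984) and Lugosi and Nobel (1996). None of these results is used here.

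The proof in CGW has eight lemmas. Four of them, proved in a separate report (Chow, Geman and Wu, 1981), serve to show that the selected $\lambda$ diverges. They give the locally uniform convergence of $n^{-1}\log L_\lambda$ to $\int f\log(K_\lambda*f)$, the continuity of this limit in $\lambda$, and its behavior at infinity. Three more handle the randomness of $\lambda$, through a blocked martingale argument, a special identity for the uniform kernel, and approximation by step functions. The proof of Devroye and Györfi, which we describe from memory, also rests on an analysis of the limiting log-likelihood and on a separate theorem for random windows. Below, the analysis of the limit is not needed, and the three lemmas on random $\lambda$ give way to inequality (5.2) and a variance bound.

Several ideas are borrowed. From CGW we take the plan of bounding $\lambda$ on both sides, the remark that an isolated observation makes $L_\lambda$ vanish, and the remark that smoothing moves mass off the support of $f$. Comparison with one finer estimator also occurs in their Lemma 1.3, for the uniform kernel. Applying bounded differences to the $L_1$ error is due to Devroye (1991), and controlling a kernel sum by the empirical distribution function goes back to Nadaraya (1965). The first bound in (5.3) is a covering argument known from nonparametric regression (Devroye and Wagner, 1980). Adding a constant to a likelihood ratio before taking logarithms, and passing to Hellinger affinities, are familiar devices in likelihood theory (see van de Geer, 2000). What we believe to be new is the weighted comparison that proves Lemma 1.2, and the resulting short proof as a whole.

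## 3. Some heuristics for the proof

This section is motivation only. Multiplying $L_\lambda$ by a positive factor free of $\lambda$ does not affect the selection. Take the factor $\prod_i 1/f(x_i)$, and let $[a,b]$ be the smallest interval supporting $f$. As long as $\lambda$ stays bounded,

$$\Big\{\frac{L_\lambda}{\prod_i f(x_i)}\Big\}^{1/n}\le\frac1n\sum_i\frac{f^i_{\lambda,n-1}(x_i)}{f(x_i)}\approx\int_{\{f>0\}}K_\lambda*f\le\int_a^bK_\lambda*f<1 .$$

The arithmetic mean is linear in the kernel and contains no logarithm, so uniformity in $\lambda$ follows from the Glivenko–Cantelli theorem.

It remains to find one competitor $\gamma$ that does better. For this we enlarge the weight $1/f$ slightly, to $1/f+\eta/(K_\gamma*f)$. The upper bound changes by only $O(\eta)$. The logarithm in the competitor's score becomes $\log(\eta+t)$, a Lipschitz function of $t\ge0$, and so the $L_1$ convergence of $K_\gamma*f$ to $f$ is enough to bound that score from below.

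## 4. The two theorems

**(a) Kernel estimators.** For $\lambda\ge0$, $n\ge2$ and a fixed $\pi\in(0,1)$, let $f_{\lambda,n}$ be given by (1.1), and put

1. $f^i_{\lambda,n-1}(x)=(n-1)^{-1}\sum_{j\ne i}K_\lambda(x-x_j)$;
2. $L_\lambda=\prod_{i=1}^nf^i_{\lambda,n-1}(x_i)$;
3. $\Lambda_n=\{\lambda\ge0:L_\lambda\ge\pi\sup_{\gamma\ge0}L_\gamma\}$.

The assumptions are:

**A1.** $f$ has compact support.

**A2.** $K$ is a bounded density with compact support, nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$, and $c=\min\{K(-\delta),K(\delta)\}>0$ for some $\delta>0$.

Throughout, $\|\cdot\|$ is the $L_1$ norm.

**THEOREM 1.** *Under A1 and A2, $\Lambda_n$ is almost surely nonempty for every $n\ge2$, and*

$$\sup_{\lambda\in\Lambda_n}\|f_{\lambda,n}-f\|\to0\quad\text{a.s.}$$

REMARKS.

1. This is Theorem 1 of CGW without the hypothesis that $f$ is bounded. We claim no priority for that extension, which we recall from Devroye and Györfi (1985).

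2. Measurability of the supremum is not required. The proof gives convergence at every sample point outside a countable union of null events.

**(b) Histograms.** For $\lambda>0$ the bins are the intervals $[(j-1)/\lambda,j/\lambda)$, $j\in\mathbb Z$. Let $f_{\lambda,n}(x)$ be $\lambda/n$ times the number of observations in the bin containing $x$, and let $f_{0,n}=0$. Let $f^i_{\lambda,n-1}$ be the histogram of the $n-1$ observations other than $x_i$. Define $L_\lambda$ and $\Lambda_n$ by 2 and 3 above.

**THEOREM 2.** *Under A1, both conclusions of Theorem 1 hold for the histogram.*

## 5. Proofs

Let $[a,b]$ be the smallest closed interval of probability one, and take $f=0$ outside it. Almost surely the $x_i$ are distinct and satisfy $f(x_i)>0$. An integrand with the factor $f$ is read as zero where $f=0$. The indicator of a set $I$ is $\chi_I$.

Besides the strong law and the Lebesgue differentiation theorem, we use three standard facts.

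**S1** (approximate identities; Folland, 1999, Section 8.2). For $g\in L_1$ we have $\|K_\lambda*g\|\le\|g\|$, and $\|K_\lambda*g-g\|\to0$ as $\lambda\to\infty$.

**S2** (bounded differences; McDiarmid, 1989). If changing one observation changes $Z_n=Z_n(x_1,\dots,x_n)$ by at most $A/n$, then $P(|Z_n-EZ_n|>\varepsilon)\le2e^{-2n\varepsilon^2/A^2}$. For constant $A$, therefore, $Z_n-EZ_n\to0$ a.s.

**S3** (Glivenko–Cantelli, with a weight). If $w\ge0$ and $\int wf<\infty$, then

$$D_n(w)=\sup_{\text{intervals }I}\Big|\frac1n\sum_iw(x_i)\chi_I(x_i)-\int_Iwf\Big|\to0\quad\text{a.s.}$$

The usual proof applies: cut the line into finitely many intervals on each of which $\int wf$ is small, and use the strong law on each. If $0\le u\le M$ and the sets $\{u>t\}$ are intervals, then writing $u=\int_0^M\chi_{\{u>t\}}\,dt$ gives

$$\Big|\frac1n\sum_iw(x_i)u(x_i)-\int uwf\Big|\le MD_n(w).\tag{5.1}$$

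**PROOF OF THEOREM 1.** Put $f_\lambda=K_\lambda*f$ and $B=K(0)=\max K$. Choose $s$ so that $K(x)=0$ for $|x|\ge s$. We first deduce the theorem from three lemmas.

**LEMMA 1.1.** *Almost surely, $\Lambda_n$ is nonempty for all $n\ge2$, and $n^{-1}\sup\Lambda_n\to0$.*

**LEMMA 1.2.** *Almost surely, $\inf\Lambda_n\to\infty$.*

**LEMMA 1.3.** *For each $\varepsilon>0$, $\ \limsup_n\|f_{\varepsilon n,n}-f\|\le\{\varepsilon B(b-a)\}^{1/2}$ a.s.*

For any $\lambda,\beta>0$,

$$f_{\lambda,n}-f=(f_{\lambda,n}-K_\lambda*f_{\beta,n})+K_\lambda*(f_{\beta,n}-f)+(f_\lambda-f).$$

The first term is an average of translates of $K_\lambda-K_\lambda*K_\beta$. By a change of scale, this function has the same norm as $K-K*K_{\beta/\lambda}$. Hence

$$\|f_{\lambda,n}-f\|\le\|K-K*K_{\beta/\lambda}\|+\|f_{\beta,n}-f\|+\|f_\lambda-f\|.\tag{5.2}$$

Take $\beta=\varepsilon n$. By Lemmas 1.1 and 1.2, both $\beta/\lambda$ and $\lambda$ tend to infinity uniformly over $\lambda\in\Lambda_n$. By S1, the first and third terms of (5.2) then tend to zero uniformly. The second term does not involve $\lambda$, and is bounded by Lemma 1.3. Letting $\varepsilon\to0$ along a sequence proves the theorem. ∎

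**PROOF OF LEMMA 1.1.** We have $L_\lambda\le(\lambda B)^n$. Also, $L_\lambda>0$ for small $\lambda>0$, and $L_\lambda=0$ for large $\lambda$ because the observations are distinct. Thus $0<\sup L_\lambda<\infty$. So $\Lambda_n$ is nonempty, and $L_\lambda>0$ on it.

Fix a positive integer $t$. Call an observation *isolated* if all the others are at distance greater than $t/n$ from it. Let $Z_n$ be the proportion of $x_1,\dots,x_n$ that are isolated. By Lebesgue differentiation and dominated convergence,

$$EZ_n=\int f(x)\Big(1-\int_{x-t/n}^{x+t/n}f\Big)^{n-1}dx\to\int fe^{-2tf}>0 .$$

Adding a point to $n-1$ given points creates at most one isolated point and destroys at most two, one on each side. So changing one observation changes $Z_n$ by at most $3/n$. By S2, almost surely there is an isolated $x_i$ for all large $n$. Its factor in $L_\lambda$ vanishes whenever $\lambda\ge sn/t$, and so $\sup\Lambda_n\le sn/t$. Since $t$ is arbitrary, the lemma follows. ∎

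**PROOF OF LEMMA 1.2.** Fix a positive integer $T$. We show that almost surely $\Lambda_n\cap[0,T]$ is empty for all large $n$.

*Part (i): the weight.* For $b<x<b+\delta/T$ we have $f_T(x)\ge cT\,P(x_1\ge x-\delta/T)>0$, by the minimality of $[a,b]$. Therefore

$$q=\int_a^bf_T<1 .$$

Let $\gamma=m\delta/(b-a)$, with $m$ a positive integer. Cut $[a,b]$ into $m$ intervals $I$ of length $\delta/\gamma$, and put $p_I=\int_If$. On $I$ we have $f_\gamma\ge c\gamma p_I$. Intervals with $p_I=0$ almost surely contain no observation. Hence

$$\int\frac f{f_\gamma}\le C\qquad\text{and}\qquad\inf_{i\ge1}f_\gamma(x_i)>0\quad\text{a.s.},\tag{5.3}$$

where $C=m/(c\gamma)=(b-a)/(c\delta)$ does not depend on $m$.

Choose $\eta>0$ with $q+TB\eta C<1$. Then, by S1, fix $m$ so large that

$$\|f_\gamma-f\|<\eta\log(1+\eta).\tag{5.4}$$

Define

$$w=\frac1f+\frac\eta{f_\gamma},\qquad R_\lambda=\Big\{L_\lambda\prod_{i=1}^nw(x_i)\Big\}^{1/n},\tag{5.5}$$

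with $w=0$ where $ff_\gamma=0$. The function $wf\le\chi_{[a,b]}+\eta f/f_\gamma$ is integrable by (5.3).

*Part (ii): eventually $R_\lambda<1$ on $[0,T]$.* Let $\lambda\le T$. Apply the arithmetic-geometric mean inequality, add the terms with $i=j$, and use (5.1) with $u=K_\lambda(\cdot-x_j)\le TB$:

$$\begin{aligned}R_\lambda&\le\frac1{n-1}\sum_{j=1}^n\frac1n\sum_{i=1}^nw(x_i)K_\lambda(x_i-x_j)\\&\le\frac1{n-1}\sum_{j=1}^n\Big\{\int_a^bK_\lambda(x-x_j)\,dx+TB\eta C+TB\,D_n(w)\Big\}.\end{aligned}$$

The last integral equals $\int_{\lambda(a-x_j)}^{\lambda(b-x_j)}K$, which is nondecreasing in $\lambda$ because $a\le x_j\le b$. We may therefore replace $\lambda$ by $T$. The integrals are then i.i.d. with mean $q$, so the strong law and S3 give

$$\limsup_n\ \sup_{0\le\lambda\le T}R_\lambda\le q+TB\eta C<1\quad\text{a.s.}$$

*Part (iii): eventually $R_\lambda>1$ on $\Lambda_n$.* By (5.1) with weight $1$ and $u=K_\gamma(x_i-\cdot)$,

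$$f^i_{\gamma,n-1}(x_i)\ge f_{\gamma,n}(x_i)-\gamma B/n\ge f_\gamma(x_i)-\gamma B\{D_n(1)+1/n\}.$$

By (5.3), the right side is $(1-o(1))f_\gamma(x_i)$, uniformly in $i$. Now $wf_\gamma=\eta+f_\gamma/f$ at the observations, so the strong law gives, almost surely,

$$\liminf_n\log R_\gamma\ge\int f\log\Big(\eta+\frac{f_\gamma}f\Big)\ge\log(1+\eta)-\frac{\|f_\gamma-f\|}\eta>0 .$$

The integrability and the middle inequality both follow from $|\log(\eta+t)-\log(\eta+1)|\le|t-1|/\eta$ for $t\ge0$. The last inequality is (5.4).

Every $\lambda\in\Lambda_n$ satisfies $R_\lambda\ge\pi^{1/n}R_\gamma$, and this exceeds $1$ for all large $n$. By Part (ii), $\Lambda_n$ is then disjoint from $[0,T]$. ∎

**PROOF OF LEMMA 1.3.** Let $\beta=\varepsilon n$. The function $f_{\beta,n}-f_\beta$ has mean zero at each point, and vanishes outside an interval of length $b-a+2s/\beta$. Moreover

$$\int\operatorname{Var}f_{\beta,n}(x)\,dx\le\frac1n\int K_\beta^2\le\varepsilon B .$$

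By the Cauchy–Schwarz inequality, $E\|f_{\beta,n}-f_\beta\|\le\{\varepsilon B(b-a+2s/\beta)\}^{1/2}$. Changing one observation changes $\|f_{\beta,n}-f_\beta\|$ by at most $2/n$. The lemma follows from S2, since $\|f_\beta-f\|\to0$ by S1. ∎

The proof of Theorem 1 is now complete.

**PROOF OF THEOREM 2.** Let $H_\lambda g$ be the function obtained by averaging $g$ over each bin, and now write $f_\lambda=H_\lambda f$. We have $\|H_\lambda g\|\le\|g\|$. Also $\|H_\lambda g-g\|\to0$ as $\lambda\to\infty$: this is clear for continuous $g$ with compact support, and extends to $L_1$ by density.

Put $C=b-a+2$. For $T\ge1$ and $0<\lambda\le T$, at most $TC$ bins meet $[a,b]$. The set $\Lambda_n$ is nonempty, because $L_\lambda\le\lambda^n$ and $L_\lambda=0$ for large $\lambda$.

For $\gamma\ge1$, (5.3) holds with this $C$, since $f_\gamma=\gamma p_I$ on each bin $I$. Given any $\eta>0$, choose $\gamma\ge1$ satisfying (5.4), and define $w$ and $R_\lambda$ by (5.5). Part (iii) above applies, with $B=1$ and with $u$ equal to $\gamma$ times the indicator of the bin of $x_i$. So, almost surely, $R_\lambda>1$ on $\Lambda_n$ for all large $n$. In particular $L_\lambda>0$ there. An isolated observation is alone in its bin when $\lambda\ge n/t$, so the proof of Lemma 1.1 again gives $n^{-1}\sup\Lambda_n\to0$.

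A histogram need not put any mass outside $[a,b]$. We therefore fix a positive integer $T$ and treat two ranges of $\lambda$.

*Part (i): $\lambda\in\Lambda_n$, $\lambda\le T$.* For histograms, $f^i_{\lambda,n-1}(x_i)\le f_{\lambda,n}(x_i)$. The function $\sqrt{f_{\lambda,n}}$ is a combination of at most $TC$ indicators of intervals, with coefficients in $[0,\sqrt T]$. Hence, for large $n$, the arithmetic-geometric mean inequality gives

$$1<\sqrt{R_\lambda}\le\frac1n\sum_i\sqrt{w(x_i)f_{\lambda,n}(x_i)}\le\int f\sqrt{wf_{\lambda,n}}+T^{3/2}C\,D_n(\sqrt w).$$

We have $f\sqrt w\le\sqrt f+\sqrt\eta\,f/\sqrt{f_\gamma}$, and $\int f/\sqrt{f_\gamma}\le\sqrt C$ by (5.3) and Cauchy–Schwarz. So the integral in the display is at most $\int\sqrt{ff_{\lambda,n}}+\sqrt{\eta TC}$. Cauchy–Schwarz, applied to $f_{\lambda,n}-f=(\sqrt{f_{\lambda,n}}-\sqrt f)(\sqrt{f_{\lambda,n}}+\sqrt f)$, now yields

$$\|f_{\lambda,n}-f\|^2\le8\Big(1-\int\sqrt{ff_{\lambda,n}}\Big)\le8\sqrt{\eta TC}+o(1),$$

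uniformly in this range. Letting $\eta\to0$ along a sequence shows that the error tends to zero uniformly there, almost surely.

*Part (ii): $\lambda\in\Lambda_n$, $\lambda>T$.* Let $g_n$ be the kernel estimator with kernel $\frac12\chi_{[-1,1]}$ and parameter $\beta=\varepsilon n$. Let $U$ be the set of points within $2/\beta$ of a bin endpoint.

If $[x_i-1/\beta,x_i+1/\beta]$ lies in one bin, then $x_i$ contributes equally to $f_{\lambda,n}$ and to $H_\lambda g_n$. Otherwise this interval lies in $U$. Thus $\|f_{\lambda,n}-H_\lambda g_n\|\le2\int_Ug_n$, and so

$$\|f_{\lambda,n}-f\|\le2\int_Uf+3\|g_n-f\|+\|f_\lambda-f\| .$$

The measure of $U\cap[a,b]$ is at most $4C\lambda/\beta$, which tends to zero uniformly in this range. Hence so does $\int_Uf$.

Combining the two parts with Lemma 1.3, applied to $g_n$, we obtain

$$\limsup_n\ \sup_{\lambda\in\Lambda_n}\|f_{\lambda,n}-f\|\le3\{\varepsilon(b-a)\}^{1/2}+\sup_{\lambda>T}\|f_\lambda-f\|\quad\text{a.s.}$$

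Let $\varepsilon\to0$ and $T\to\infty$ along sequences. ∎
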